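\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gv}{\operatorname{gv}}

\title{Integrality Thresholds for Count Regression Models\\ Specified by Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression models for dependent counts are often specified only through a mean vector $\mu$ and a covariance matrix $\Sigma$. Because counts are integers, positive definiteness does not guarantee that any count distribution has these moments. We determine the size of this obstruction in two regimes, for any number $d$ of responses. First, suppose that each mean exceeds a constant multiple of $\log(2d)$ standard deviations. Then $\Sigma$ can be paired with all such means if and only if, up to a universal constant, every family of integer linear combinations has normalized generalized variance at least one. When this index is small, the model fails to exist for most means. Second, allow means of any size, and assume bounded over-dispersion and sufficiently weak pairwise interaction. Then the model exists whenever $(\Sigma^{-1})_{jj}-1/\mu_j$ stays below $4$ by a fixed margin. No lower bound on the eigenvalues of $\Sigma$ is imposed, and the constant $4$ is best possible in every dimension. In both regimes the moments are matched exactly by a distribution with full support.
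\end{abstract}

\noindent\textbf{Keywords:} Count data; Generalized variance; Marginal models; Truncated moment problem; Under-dispersion

\section{Introduction}

Many methods for count regression specify a mean and a variance and leave the rest of the distribution free. Examples are quasi-likelihood (Wedderburn, 1974) and generalized estimating equations (Liang and Zeger, 1986). Ghosh, Boakye and Sellers (2026) take this route to cover under- and over-dispersion without truncating the support. They use the variance $\mu+\phi\mu^2$, regress both $\mu$ and $\phi>-1$ on covariates, and propose longitudinal and clustered data as an extension.

Any such model presupposes that a count distribution with the stated moments exists. For one count, the variance must be at least $\{\mu\}(1-\{\mu\})$, where $\{\mu\}$ is the fractional part of the mean (Yamada, 1961). For $\mu>0$ this condition is also sufficient (Infusino et al., 2017). Thus $\mu=1.5$ and $\phi=-0.6$ give a positive variance but no distribution. A variance is compatible with every positive mean exactly when it is at least $1/4$.

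For dependent responses the question is much harder. The need for a joint law behind a marginal model is discussed by Chaganty and Joe (2004) and Molenberghs and Kenward (2010). Constructions from random effects (Kalema et al., 2016) or latent Gaussian series (Jia et al., 2023) produce particular families of covariances. For binary vectors, deciding existence is NP-complete (Pitowsky, 1991).

In statistical physics this is the realizability problem. Kuna, Lebowitz and Speer (2011) characterize it through an infinite family of polynomial inequalities, and Zhang and Torquato (2020) study it numerically. The closest explicit sufficient condition is that of Ambartzumian and Sukiasian (1991), extended by Kuna, Lebowitz and Speer (2007). For one under-dispersed count it requires a variance of at least $(1-1/e)\mu$. It therefore stops far above the scale $1/4$ at which integrality matters.

This paper reaches that scale in every dimension. Theorem~\ref{thm:gv} shows that a single index, the least generalized variance of integer combinations, decides up to a universal constant whether a covariance matrix is compatible with all large means. Checking integer combinations one at a time can be wrong by a factor of order $d$. Theorem~\ref{thm:four} allows arbitrarily small means, under weak interaction and bounded over-dispersion. It gives a sufficient condition on the diagonal of the precision matrix, whose optimal constant is the one for a single count.

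The first theorem rests on the covering radius bound of Regev and Stephens-Davidowitz (2024) and the slicing theorem of Klartag and Lehec (2025). Determinant bounds for covering radii go back to Kannan and Lov\'asz (1988), and the way we use them is close to Dadush and Regev (2016) and Dadush (2019). We also borrow the variational argument for lattice cells of Zamir and Feder (1996) and a two-point averaging device of Guruswami, Micciancio and Regev (2005). The second theorem is proved with two counting processes, in the spirit of P\'olya urns and of stochastic localization (Eldan, 2013). Their output is rounded by the Gram--Schmidt walk (Bansal et al., 2019; Harshaw et al., 2024).

Section~\ref{sec:frame} sets out the moment model. Section~\ref{sec:main} states the assumptions and results, Section~\ref{sec:ill} applies them to common covariance structures, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

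\section{Regression Framework for Dependent Counts}\label{sec:frame}

\subsection{Moment model}

Let $\N=\{0,1,2,\dots\}$, and let $Y\in\N^d$ be the responses in one cluster. We condition on the covariates throughout. The model prescribes a vector $\mu\in(0,\infty)^d$ and a symmetric matrix $\Phi$, with
\begin{equation}\label{eq:model}
\E Y=\mu,\qquad \Cov(Y)=\Sigma=D+D\Phi D,\qquad D=\diag(\mu).
\end{equation}
The diagonal entries $\phi_j=\Phi_{jj}$ are the dispersion parameters of Ghosh et al.\ (2026). We always assume $\Sigma\succ0$, and we write $\sigma_j^2=\Sigma_{jj}$.

The pair $(\mu,\Sigma)$ is \emph{attainable} if some law on $\N^d$ satisfies \eqref{eq:model}. It is \emph{fully attainable} if the law can be chosen to give positive mass to every point of $\N^d$ and to have finite moments of all orders.

\subsection{Two indices of integrality}

The first index is
\begin{equation}\label{eq:gv}
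\gv(\Sigma)=\inf\Big\{\det(B^\top\Sigma B)^{1/k}:\ 1\le k\le d,\ B\in\Z^{d\times k},\ \operatorname{rank}B=k\Big\}.
\end{equation}
For $d=1$ it is the variance.

The second is the \emph{excess precision} $(\Sigma^{-1})_{jj}-1/\mu_j$, which vanishes for independent Poisson counts. Recall that $1/(\Sigma^{-1})_{jj}$ is the variance left in $Y_j$ after linear prediction from the other responses. Put
\[
P=D^{-1/2}\Sigma D^{-1/2},\qquad T=P-I,\qquad \hat e_j=e_j/\sqrt{\mu_j},
\]
and let $\|\cdot\|$ denote the Euclidean or operator norm. Then $\hat e_j^\top T\hat e_k=\Phi_{jk}$ and $\|T\hat e_j\|^2=\sum_k\Phi_{jk}^2\mu_k$. Since $TP^{-1}T=P^{-1}-I+T$,
\begin{equation}\label{eq:kappa}
\kappa_j:=\|P^{-1/2}T\hat e_j\|^2=(\Sigma^{-1})_{jj}-1/\mu_j+\phi_j .
\end{equation}
For any law with mean $\mu$, we call $D^{-1/2}\Cov(Y)D^{-1/2}$ its \emph{normalized covariance}.

\section{Existence of Count Laws with Prescribed Moments}\label{sec:main}

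\subsection{Regularity assumptions}

The two regimes are described by separate assumptions.

\begin{assumption}[Large means]\label{ass:large}
For all $j$, $\mu_j\ge C_0\,\sigma_j\log(2d)$, where $C_0$ is the universal constant of Theorem~\ref{thm:gv}.
\end{assumption}

\begin{assumption}[Weak interaction, with constants $M,\varepsilon$]\label{ass:weak}
We have $\Sigma\preceq MD$ and, for all $j,k$,
\[
|\Phi_{jk}|\le\varepsilon,\qquad \sum_l\Phi_{jl}^2\mu_l\le\varepsilon .
\]
\end{assumption}

\paragraph*{Remark.}
Assumption~\ref{ass:large} places no restriction on the correlations. Assumption~\ref{ass:weak} places no lower bound on the individual means, and it allows $P$ to be arbitrarily close to singular.

Both proofs first match the moments approximately and then remove the error by convexity. Let $\mathcal K$ be the convex set of all pairs $(\E Y,\E YY^\top)$ of laws on $\N^d$ with finite second moments.

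\begin{lemma}[Correction]\label{lem:corr}
\begin{enumerate}
\item[(a)] Let $\mathcal C$ be a convex subset of a finite-dimensional normed space, and let $r>0$. If every point within distance $r$ of $x$ is within distance $r/2$ of $\mathcal C$, then $x$ is interior to $\mathcal C$.
\item[(b)] The following are equivalent: $(\mu,\Sigma)$ is fully attainable; it is attained by a law with full support; $(\mu,\Sigma+\mu\mu^\top)$ is interior to $\mathcal K$. They hold if $\Sigma$ is interior to the set of covariances attainable with mean $\mu$.
\item[(c)] If $(\mu,\Sigma)$ is fully attainable, so is $(\mu,\Sigma+xx^\top)$ for every $x\in[0,\infty)^d$.
\end{enumerate}
\end{lemma}

\subsection{A characterization for large means}

\begin{lemma}[Lattice cell]\label{lem:cell}
There is a universal constant $C$ such that, for every $\Sigma\succ0$, some symmetric convex body tiles $\R^d$ under translation by $\Z^d$ and has a uniform law with covariance $\Gamma\preceq C\Sigma/\gv(\Sigma)$.
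\end{lemma}

\begin{theorem}[Generalized variance threshold]\label{thm:gv}
There is a universal constant $C_0$ for which the following hold for all $d$ and all $\Sigma\succ0$.
\begin{enumerate}
\item[(a)] Fix a translate of $[0,1]^d$. Let $p$ be the Lebesgue measure of the set of its points that are means of integer-valued vectors with covariance at most $\Sigma$. For every $B$ in \eqref{eq:gv},
\[
p\le(2\pi e)^{k/2}\det(B^\top\Sigma B)^{1/2},\qquad\text{and hence}\qquad p\le\{2\pi e\gv(\Sigma)\}^{1/2}.
\]
\item[(b)] If $\gv(\Sigma)\ge C_0$, then $(\mu,\Sigma)$ is fully attainable for every $\mu$ satisfying Assumption~\ref{ass:large}.
\end{enumerate}
Thus, for $\Sigma$ to be compatible with all means satisfying Assumption~\ref{ass:large}, it is necessary that $\gv(\Sigma)\ge1/(2\pi e)$ and sufficient that $\gv(\Sigma)\ge C_0$.
\end{theorem}

\subsection{A sharp criterion for means of any size}

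When means are small, rounding a continuous vector is no longer adequate. We instead release the counts one at a time.

\begin{lemma}[Gradual release]\label{lem:release}
For each $M\ge1$ there is $c(M)\in(0,1]$ such that $(\mu,\Sigma)$ is fully attainable whenever $P\preceq MI$, $\max_{j,k}|\Phi_{jk}|\le c(M)$ and $\max_j\kappa_j\le c(M)$.
\end{lemma}

The next lemma is essentially the covariance bound of Harshaw et al.\ (2024). We include a proof for arbitrary starting probabilities.

\begin{lemma}[Rounding]\label{lem:gs}
Let $b_1,\dots,b_n$ be linearly independent vectors of norm at most one, and let $p\in[0,1]^n$. There is a random $z\in\{0,1\}^n$ with $\E z=p$ and $\Cov(\sum_lz_lb_l)\preceq I/4$.
\end{lemma}

The main step is to confine the cost of integrality to this final rounding.

\begin{lemma}[Reservoir]\label{lem:res}
Let $M\ge1$, $\sigma\in(0,1/2]$, $\rho\in(0,1)$ and $\tau>0$. There is $\varepsilon>0$, depending only on these numbers, with the following property. Suppose that Assumption~\ref{ass:weak} holds. Let $\Pi$ be the spectral projection of $P$ on $(0,\sigma)$, put $\Pi^\perp=I-\Pi$, and suppose that $\|P^{-1/2}\Pi\hat e_j\|^2\le4\rho$ for all $j$. Then some law on $\N^d$ with mean $\mu$ has a normalized covariance $P_0$ satisfying
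\begin{gather}
P\Pi^\perp-\tau P\preceq P_0\preceq P\Pi^\perp+\rho P\Pi+\tau P,\label{eq:resa}\\
|\hat e_j^\top(P_0-I)\hat e_k|\le\tau,\qquad \|P^{-1/2}(P_0-P)\hat e_j\|\le\tau\qquad\text{for all }j,k.\label{eq:resb}
\end{gather}
\end{lemma}

\begin{theorem}[Precision threshold]\label{thm:four}
For every $M\ge1$ and $\eta\in(0,4)$ there is $\varepsilon=\varepsilon(M,\eta)>0$, independent of $d$ and $\mu$, such that Assumption~\ref{ass:weak} and
\begin{equation}\label{eq:four}
(\Sigma^{-1})_{jj}-\frac1{\mu_j}\le4-\eta\qquad(j=1,\dots,d)
\end{equation}
together imply that $(\mu,\Sigma)$ is fully attainable.
\end{theorem}

\begin{proposition}[Sharpness]\label{prop:sharp}
For every $d\ge1$ and $\varepsilon>0$ there is a pair that satisfies Assumption~\ref{ass:weak} with $M=1$, has every excess precision equal to $4$, and is not attainable.
\end{proposition}

By Lemma~\ref{lem:corr}(c), a pair covered by either theorem remains fully attainable when any $\phi_j$ is increased, by any amount. One may also add the covariance of a shared random effect with nonnegative loadings.

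\section{Illustrations}\label{sec:ill}

The index \eqref{eq:gv} is unchanged by a unimodular change of coordinates, and it is at most $(\det\Sigma)^{1/d}$. The following lower bound is often enough to evaluate it.

\begin{proposition}[Prediction variances]\label{prop:innov}
Let $s_j^2$ be the error variance of the best linear predictor of $Y_j$ from $Y_1,\dots,Y_{j-1}$, computed from $\Sigma$. Then $\gv(\Sigma)\ge\min_js_j^2$.
\end{proposition}

\subsection{Stationary errors}

Let $\Sigma_d$ be Toeplitz with spectral density $f$, normalized so that the variance is $(2\pi)^{-1}\int_{-\pi}^\pi f$. By the Szeg\H o--Kolmogorov formula, $s_j^2$ decreases to $s^2=\exp\{(2\pi)^{-1}\int_{-\pi}^\pi\log f\}$. Hence $s^2\le\gv(\Sigma_d)\to s^2$. If $s^2\ge C_0$, every mean path satisfying Assumption~\ref{ass:large} is attainable. If $s^2<1/(2\pi e)$, Theorem~\ref{thm:gv}(a) with $B=I$ shows that the attainable means fill an exponentially small fraction of each unit cube. This is so however large the marginal variance is.

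\subsection{Exchangeable and autoregressive clusters}

For an exchangeable $\Sigma$ with $d\ge2$, let $v=\min\{\Var(\sum_jY_j),\Var(Y_1-Y_2)\}$. Applying Proposition~\ref{prop:innov} to $(\sum_jY_j,Y_1,\dots,Y_{d-1})$ gives $v/4\le\gv(\Sigma)\le v$.

Now let $\Sigma_{jk}=\sigma_j\sigma_ka^{|j-k|}$ with $|a|<1$ and $\sigma_j^2=\mu_j+\phi_j\mu_j^2\le M_0\mu_j$, where $M_0\ge1$. Put $M=M_0(1+|a|)/(1-|a|)$. Assumption~\ref{ass:weak} holds once $\min_j\mu_j\ge M^2/\varepsilon(M,\eta)$, a bound that does not grow with $d$. The model then exists if
\[
(\mu_j+\phi_j\mu_j^2)\,\frac{1-a^2}{1+a^2}\ge\frac1{4-\eta}\qquad\text{for all }j.
\]

\subsection{Under-dispersion}

Suppose that $\Sigma\preceq D$. Then $T^2\preceq-T$, so Assumption~\ref{ass:weak} reduces to $\max_j|\phi_j|\le\varepsilon$. Thus every such model with $\max_j|\phi_j|\le\varepsilon(1,\eta)$ that satisfies \eqref{eq:four} exists, whatever its means and dimension.

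\subsection{Single combinations are not enough}

The Minkowski--Hlawka theorem gives matrices $\Sigma$ with $(\det\Sigma)^{1/d}=1/(4\pi e)$ and $b^\top\Sigma b\ge cd$ for all nonzero $b\in\Z^d$, where $c>0$ is universal. For large $d$, every integer combination then has variance far above $1/4$. Yet Theorem~\ref{thm:gv}(a) gives $p\le2^{-d/2}$.

\section{Conclusion and Future Directions}\label{sec:concl}

The variance floor of $1/4$ for one count has two multivariate forms. For large means it becomes a condition on generalized variances, which is necessary and sufficient up to a universal constant. Under weak interaction and bounded over-dispersion it becomes a sufficient condition on the precision matrix, with no loss in the constant.

Several questions remain. We have not computed $C_0$ or $\varepsilon(M,\eta)$, so the sufficient conditions do not yet certify a particular fitted model. The bounds in Theorem~\ref{thm:gv}(a) are explicit. Condition \eqref{eq:four} has the best uniform constant, but it is not necessary for each pair. Finally, neither theorem gives a general criterion when small means are combined with strong interaction.

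\section*{References}
{\small
\begin{description}\itemsep0pt
\item[]Ambartzumian, R. V. and Sukiasian, H. S. (1991). Inclusion-exclusion and point processes. \emph{Acta Appl. Math.} 22.
\item[]Bansal, N., Dadush, D., Garg, S. and Lovett, S. (2019). The Gram--Schmidt walk: a cure for the Banaszczyk blues. \emph{Theory Comput.} 15.
\item[]Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12.
\item[]Chaganty, N. R. and Joe, H. (2004). Efficiency of generalized estimating equations for binary responses. \emph{J. R. Stat. Soc. B} 66.
\item[]Dadush, D. (2019). On approximating the covering radius and finding dense lattice subspaces. \emph{Proc. STOC}.
\item[]Dadush, D. and Regev, O. (2016). Towards strong reverse Minkowski-type inequalities for lattices. \emph{Proc. FOCS}.
\item[]Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.
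\item[]Ghosh, S. K., Boakye, T. and Sellers, K. F. (2026). Semiparametric regression based on zero altered models. arXiv:2610.12812.
\item[]Grayson, D. R. (1984). Reduction theory using semistability. \emph{Comment. Math. Helv.} 59.
\item[]Guruswami, V., Micciancio, D. and Regev, O. (2005). The complexity of the covering radius problem. \emph{Comput. Complexity} 14.
\item[]Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{J. Amer. Statist. Assoc.} 119.
\item[]Infusino, M., Kuna, T., Lebowitz, J. L. and Speer, E. R. (2017). The truncated moment problem on $\N_0$. \emph{J. Math. Anal. Appl.} 452.
\item[]Jia, Y., Kechagias, S., Livsey, J., Lund, R. and Pipiras, V. (2023). Latent Gaussian count time series. \emph{J. Amer. Statist. Assoc.} 118.
\item[]Kalema, G., Iddi, S. and Molenberghs, G. (2016). The combined model: a tool for simulating correlated counts with overdispersion. \emph{Comm. Statist. Simulation Comput.} 45.
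\item[]Kannan, R. and Lov\'asz, L. (1988). Covering minima and lattice-point-free convex bodies. \emph{Ann. of Math.} 128.
\item[]Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35.
\item[]Kuna, T., Lebowitz, J. L. and Speer, E. R. (2007). Realizability of point processes. \emph{J. Stat. Phys.} 129.
\item[]Kuna, T., Lebowitz, J. L. and Speer, E. R. (2011). Necessary and sufficient conditions for realizability of point processes. \emph{Ann. Appl. Probab.} 21.
\item[]Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73.
\item[]Molenberghs, G. and Kenward, M. G. (2010). Semi-parametric marginal models for hierarchical data and their corresponding full models. \emph{Comput. Statist. Data Anal.} 54.
\item[]Pitowsky, I. (1991). Correlation polytopes: their geometry and complexity. \emph{Math. Program.} 50.
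\item[]Regev, O. and Stephens-Davidowitz, N. (2024). A reverse Minkowski theorem. \emph{Ann. of Math.} 199.
\item[]Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method. \emph{Biometrika} 61.
\item[]Yamada, M. (1961). Geometrical study of the pair distribution function in the many-body problem. \emph{Progr. Theoret. Phys.} 25.
\item[]Zamir, R. and Feder, M. (1996). On lattice quantization noise. \emph{IEEE Trans. Inform. Theory} 42.
\item[]Zhang, G. and Torquato, S. (2020). Realizable hyperuniform and nonhyperuniform particle configurations with targeted spectral functions via effective pair interactions. \emph{Phys. Rev. E} 101.
\end{description}}

\appendix

\section{Proofs of the Results for Large Means}\label{app:A}

In this appendix $C$ and $c$ denote positive universal constants.

\subsection{Proof of the Correction Lemma}

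\begin{proof}
(a) Otherwise there is a linear functional $\ell$ of norm one with $\ell\le\ell(x)$ on $\mathcal C$. Choose a unit vector $y$ with $\ell(y)=1$. Then $x+ry$ is at distance at least $r$ from $\mathcal C$, a contradiction.

(b) An interior point, in either sense, is a proper convex combination of the moments of independent Poisson$(\mu_j)$ variables and those of another count law. The mixture has full support. A law with full support cannot have its moments on a supporting hyperplane of $\mathcal K$, because no nonzero polynomial vanishes on $\N^d$. Finally, the mean of a random vector lies in the convex hull of its range, so $\mathcal K$ is the convex hull of the points $(y,yy^\top)$. The second law in the mixture can therefore be given finite support, and all moments are then finite.

(c) Mixing in the point $\lfloor nx\rfloor$ with weight $n^{-2}$ and letting $n\to\infty$ shows that $\mathcal K+(0,xx^\top)\subset\overline{\mathcal K}$. This translation therefore maps interior points to interior points.
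\end{proof}

\subsection{Proof of the Lattice Cell Lemma}

A lattice is \emph{stable} if its determinant is one and every sublattice has determinant at least one. The quotient $L/L'$ is the orthogonal projection of $L$ onto $(L')^\perp$. We use two published facts.
\begin{enumerate}
\item[(i)] Every lattice $L$ has a chain of primitive sublattices $\{0\}=L_0\subset\dots\subset L_n=L$ in which $L_i/L_{i-1}$ is $\alpha_i$ times a stable lattice and $\alpha_1<\dots<\alpha_n$ (Grayson, 1984).
\item[(ii)] A stable lattice of rank $k$ has covering radius at most $C\sqrt k$. Regev and Stephens-Davidowitz (2024, Section~6) prove this bound with an extra factor, the largest isotropic constant of a symmetric convex body of dimension at most $k$. Klartag and Lehec (2025) prove that this factor is bounded.
\end{enumerate}

\begin{proof}
Write $g=\gv(\Sigma)$. For $A\succ0$ define
\[
m(A)=\int_{[0,1]^d}\min_{z\in\Z^d}(u-z)^\top A(u-z)\,du .
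\]
Apply (i) to $L=A^{1/2}\Z^d$. Let $a_1\ge\dots\ge a_d$ list the numbers $\alpha_i^2$, each repeated according to the rank of $L_i/L_{i-1}$. Rounding successively in these mutually orthogonal quotients and using (ii) gives $m(A)\le C\sum_la_l$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A^{1/2}\Sigma A^{1/2}$, and let $k$ be the rank of $L/L_{i-1}$. The dual of this quotient is a sublattice $A^{-1/2}B\Z^k$ of the dual of $L$, with $B$ integral. Hence $\det(B^\top A^{-1}B)=(a_1\cdots a_k)^{-1}$, and
\[
g^k\le\det(B^\top\Sigma B)\le\lambda_1\cdots\lambda_k\det(B^\top A^{-1}B).
\]
Thus $\sum_{l\le k}\log(ga_l)\le\sum_{l\le k}\log\lambda_l$ at these ranks and at $k=0$. Between consecutive such ranks the left side is linear in $k$ and the right side is concave, so the inequality holds for all $k$. Weak majorization is preserved by the exponential function. Therefore
\begin{equation}\label{eq:mA}
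m(A)\le C\tr(A\Sigma)/g .
\end{equation}

For almost every $u$, the minimizer in the definition of $m(A)$ is unique and locally constant in $A$. By dominated convergence, $m$ is differentiable. Its gradient is the covariance $\Gamma$ of the uniform law on the Voronoi cell of $\Z^d$ for the metric $A$. This cell is symmetric and convex, and it tiles $\R^d$.

Maximize $m(A)+(gd)^{-1}\log\det A$ subject to $\tr(A\Sigma)=1$. The maximum is attained at some $A\succ0$, where $\Gamma+(gd)^{-1}A^{-1}=\lambda\Sigma$ for a multiplier $\lambda$. Multiplying by $A$ and taking traces gives $\lambda=m(A)+1/g$. By \eqref{eq:mA}, $\Gamma\preceq\lambda\Sigma\preceq C\Sigma/g$.
\end{proof}

\subsection{Proof of the Generalized Variance Theorem}

\begin{proof}
(a) Put $\Sigma_B=B^\top\Sigma B$. If $Y$ is integer-valued with mean $\mu$ and covariance at most $\Sigma$, then $\E\|\Sigma_B^{-1/2}B^\top(Y-\mu)\|^2\le k$. Hence $B^\top\mu$ lies, modulo $\Z^k$, in the ellipsoid $\{x:x^\top\Sigma_B^{-1}x\le k\}$. This ellipsoid has volume at most $(2\pi e)^{k/2}(\det\Sigma_B)^{1/2}$. When $\mu$ is uniform on a unit cube, $B^\top\mu$ is uniform modulo $\Z^k$, since all its nonzero Fourier coefficients vanish. This proves the first bound. The second follows because $p\le p^{1/k}$.

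(b) Give pairs $(b,E)$, with $b\in\R^d$ and $E$ symmetric, the norm $\max\{\|\Sigma^{-1/2}b\|,\|\Sigma^{-1/2}E\Sigma^{-1/2}\|\}$. Fix a pair of norm at most $1/4$. By Lemma~\ref{lem:corr}, it suffices to find a count law whose first two moments about $\mu$ are within $1/8$ of $(b,\Sigma+E)$.

Let $G$ be normal with mean $b$ and covariance $\Sigma+E-bb^\top\succ0$. Independently, let $X$ be uniform on the cell of Lemma~\ref{lem:cell}. Let $X'$ be the point of the cell congruent to $\mu+G-X$ modulo $\Z^d$, and put $W=G-X-X'$. Then $\mu+W\in\Z^d$. Given $G$, each of $X$ and $X'$ is uniform on the cell and has mean zero. Therefore
\[
\E W=b,\qquad 0\preceq\E WW^\top-(\Sigma+E)\preceq4\Gamma\preceq C\Sigma/C_0 .
\]

For large $C_0$, each $f^\top W$ is a sum of three log-concave variables whose second moments are at most $2f^\top\Sigma f$. Log-concave variables have exponential tails on the scale of their $L^2$ norm (Borell, 1974). Hence
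\[
\Pr\{|f^\top W|>t(f^\top\Sigma f)^{1/2}\}\le Ce^{-ct}.
\]
By Assumption~\ref{ass:large}, $\pi_0=\Pr(\mu+W\notin\N^d)\le Cd(2d)^{-cC_0}$. The tail bound also gives $\E(f^\top W)^4\le C(f^\top\Sigma f)^2$. By the Cauchy--Schwarz inequality, conditioning on $\mu+W\in\N^d$ changes the two moments by at most $C\sqrt{\pi_0}$ in our norm. The total error is below $1/8$ for a sufficiently large universal $C_0$.
\end{proof}

\subsection{Proof of the Prediction Variance Proposition}

\begin{proof}
Write $\Sigma=L\diag(s_j^2)L^\top$ with $L$ unit lower triangular. After unimodular column operations, the last nonzero entries of the columns of $B$ lie in distinct rows. The columns of $L^\top B$ have the same last nonzero entries, so the minor on these rows is a nonzero integer. The Cauchy--Binet formula gives $\det(B^\top\Sigma B)\ge(\min_js_j^2)^k$.
\end{proof}

\section{Proofs of the Results for Weak Interaction}\label{app:B}

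Notation introduced within a proof is local to that proof. No constant depends on $d$ or $\mu$.

\subsection{Proof of the Gradual Release Lemma}

\begin{proof}
Let $C$ denote constants depending only on $M$. Put $\kappa=\max_j\kappa_j$ and $\beta=\max\{\kappa,\max_{j,k}|\Phi_{jk}|\}$. For symmetric $E$ define the norm
\[
\|E\|_P=\sup\{|x^\top Ey|:x,y\in\mathcal G\},\qquad \mathcal G=\{x:x^\top Px\le1\}\cup\{\hat e_1,\dots,\hat e_d\}.
\]
We first show that, if $\beta$ is below a constant depending on $M$, some count law with mean $\mu$ has a normalized covariance $P_Y$ with
\begin{equation}\label{eq:approx}
\|P_Y-P\|_P\le C\kappa .
\end{equation}

\emph{Step 1: A target covariance for each vector of remaining means.}
On $(-1,M-1]$ write $(1+t)^{-1}=1+a(t)+q(t)$, where $a(t)=\min\{-t/(1+t),1/2\}$. Then
\[
|a(t)|\le\alpha:=\max\{1/2,1-1/M\},\qquad |a(t)+t|\le5t^2,\qquad 0\le q(t)\le9t^2/(1+t).
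\]
Let $A=D^{-1/2}a(T)D^{-1/2}$ and $Q=D^{-1/2}q(T)D^{-1/2}$. Thus $\Sigma^{-1}=D^{-1}+A+Q$, with $Q\succeq0$ and $Q_{jj}\le9\kappa$.

Fix $\nu>0$ with $\alpha'=\alpha(1+\nu)<1$. For $m\in(0,\infty)^d$ put $H=\diag(m)$, $w_j=m_j/\mu_j$ and
\[
\Psi=\diag\Big(\frac{1+\nu}{w_j+\nu}\Big)^{1/2},\qquad \Sigma(m)=(H^{-1}+\Psi A\Psi+Q)^{-1}.
\]
Then $\Sigma(\mu)=\Sigma$. The matrix $\tilde A=H^{1/2}\Psi A\Psi H^{1/2}$ has norm at most $\alpha'$. So, with $\tilde Q=H^{1/2}QH^{1/2}$,
\[
S:=H^{-1/2}\Sigma(m)H^{-1/2}=(I+\tilde A+\tilde Q)^{-1}\preceq CI .
\]

Put $h_j=e_j/\sqrt{m_j}$. Call a matrix $K$ \emph{light} if, uniformly in $m,j,k$,
\[
\|K\|\le C,\qquad \|Kh_j\|+\|K^\top h_j\|\le C\sqrt\kappa,\qquad |h_j^\top Kh_k|\le C\beta .
\]
Sums of light matrices are light, and so are their products with bounded diagonal matrices. If $K,K'$ are light and $\|B\|\le C$, then $KBK'$ is light.

The matrix $\tilde A$ is light, because $\|T\hat e_j\|^2\le M\kappa$, $|a(t)+t|\le5t^2$ and $\|\Psi\|\le C$. For $B=(I+\tilde Q)^{-1}$ we have $(I-B)^2\preceq I-B\preceq\tilde Q$, so $I-B$ is light. The identity $S=B-B\tilde AB+B\tilde AS\tilde AB$ now shows that $S-I$ is light.

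Let $\Theta=\diag\{w_j/(2w_j+2\nu)\}$ and $\Omega=I+\Theta\tilde A+\tilde A\Theta\succeq(1-\alpha')I$. Differentiation gives
\[
\dot\Sigma(m):=\frac{d}{ds}\Sigma(sm)\Big|_{s=1}=H^{1/2}S\Omega SH^{1/2}.
\]
Since $\sqrt{1+t}=1+t/2+O(t^2)$, the matrix $K=S\Omega^{1/2}-I$ is light. For $z=1,\dots,d$ define $u_z(j)=h_j^\top Kh_z$ and $b_z=e_z+Hu_z=H^{1/2}(I+K)h_z$. For small $\beta$,
\begin{equation}\label{eq:u}
|u_z(j)|\le\tfrac12,\qquad \sum_zm_zu_z(j)^2\le C\kappa\le1,\qquad \sum_zm_zb_zb_z^\top=\dot\Sigma(m).
\end{equation}

\emph{Step 2: The process.}
Start from $m=\mu$. Let the counting process $N_z$ have intensity $m_z$, write $\tilde N_z$ for its compensated version, and set
\[
dm=-m\,dt+\sum_zHu_z\,d\tilde N_z .
\]
Until $\sum_jm_j$ reaches any given level, the intensities and relative drifts are bounded. Up to that time the process is well defined and $m$ stays positive. As $e^tm$ is a positive local martingale, there is no explosion and $\E m_t\le e^{-t}\mu$. By \eqref{eq:u}, the drift of $w_j^2$ is at most $-w_j^2$, so $\E w_j(t)^2\le e^{-t}$.

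The process $X=N+m$ satisfies $dX=\sum_zb_z\,d\tilde N_z$. Since $\dot\Sigma(m)\preceq CH$, it is a martingale bounded in $L^2$. As $m_t\to0$ in $L^2$, its limit is $Y=N_\infty\in\N^d$, and
\[
\E Y=\mu,\qquad \Cov(Y)=\E\int_0^\infty\dot\Sigma(m_t)\,dt .
\]
Define $R_z$ by
\[
\Sigma(m+Hu_z)-\Sigma(m)-\partial\Sigma(m)[Hu_z]=H^{1/2}SR_zSH^{1/2},
\]
where $\partial$ is the directional derivative, and put $R=\sum_zm_zR_z$. The drift of $\Sigma(m_t)$ is $-\dot\Sigma+H^{1/2}SRSH^{1/2}$. Step~3 shows that $\|R\|\le C$. Also $\Sigma(m_t)\preceq C\diag(X_t)$, which has an integrable supremum. Dynkin's formula therefore gives
\begin{equation}\label{eq:dynkin}
\Cov(Y)-\Sigma=\E\int_0^\infty H^{1/2}SRSH^{1/2}\,dt .
\end{equation}

\emph{Step 3: The remainder.}
Fix $m$ and $z$, and put $U=\diag(u_z)$ and $m'=m+Hu_z$. In passing from $m$ to $m'$, the matrix $\Psi$ is multiplied by $I+Z$, where
\[
Z=(I+2\Theta U)^{-1/2}-I=-\Theta U+O(U^2).
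\]
Consequently
\[
L:=H^{1/2}\{\Sigma(m')^{-1}-\Sigma(m)^{-1}\}H^{1/2}=-U(I+U)^{-1}+L_1,\qquad L_1=Z\tilde A+(I+Z)\tilde AZ .
\]
The part of $L$ that is linear in $U$ is $L_0=-U-\Theta U\tilde A-\tilde A\Theta U$. Step~1, applied at $m'$, gives $H^{-1/2}\Sigma(m')H^{-1/2}=I+U+K_z$ with $K_z$ light. The resolvent identity yields $R_z=-(L-L_0)+L(I+U+K_z)L$. On expanding, the two diagonal terms $U^2(I+U)^{-1}$ cancel. What remains is
\begin{align}
R_z={}&-\Delta_z\tilde A-\tilde A\Delta_z\notag\\
&-Z\tilde AZ-U(I+Z)\tilde AZ-Z\tilde A(I+Z)U+L_1(I+U)L_1+LK_zL,\label{eq:Rz}
\end{align}
where $\Delta_z=Z+\Theta U+UZ=O(U^2)$ is diagonal.

Introduce the norm $|y|_*=\inf\{\|y_0\|+\sum_j|c_j|:y=y_0+\sum_jc_jh_j\}$, which is at most $\|y\|$. Bounded diagonal matrices are bounded for this norm. A light matrix satisfies $\|Ky\|\le C|y|_*$ and $|x^\top Ky|\le C|x|_*|y|_*$.

Put $n_z(y)=|Uy|_*+\|U\tilde Ay\|$. Then $\|L_1y\|+|Ly|_*\le Cn_z(y)$. So the bilinear form of the second line of \eqref{eq:Rz} is bounded by $Cn_z(x)n_z(y)$. By \eqref{eq:u},
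\[
\sum_zm_z\|Uy\|^2\le C\kappa\|y\|^2,\qquad \sum_zm_z|Uh_j|_*^2\le C\kappa,\qquad \Big\|\sum_zm_z\Delta_z\Big\|\le C\kappa .
\]
The first two bounds and Minkowski's inequality give $\sum_zm_zn_z(y)^2\le C\kappa|y|_*^2$. The third handles the first line of \eqref{eq:Rz}. Hence
\begin{equation}\label{eq:R}
|x^\top Ry|\le C\kappa\,|x|_*|y|_* .
\end{equation}

\emph{Step 4: The error.}
For $x\in\R^d$ put $f=D^{-1/2}x$ and $\mathcal I(x)=\E\int_0^\infty|SH^{1/2}f|_*^2\,dt$. By \eqref{eq:dynkin} and \eqref{eq:R},
\[
|x^\top(P_Y-P)y|\le C\kappa\{\mathcal I(x)\mathcal I(y)\}^{1/2}.
\]
The lower bound on $\Omega$ gives $\mathcal I(x)\le Cx^\top P_Yx$. For small $\kappa$ it follows that $P_Y\preceq2P$, so $\mathcal I(x)\le Cx^\top Px$. For $x=\hat e_j$ we have $H^{1/2}f=w_jh_j$ and $|Sh_j|_*\le C$, so $\mathcal I(\hat e_j)\le C\int\E w_j^2\,dt\le C$. This proves \eqref{eq:approx}.

\emph{Step 5: Exact matching.}
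Let $r\le1/2$, and suppose that $\beta\le r^2$. If $\|P'-P\|_P\le r$, then $P/2\preceq P'\preceq2P$, and the quantities attached to $P'$ satisfy $|\Phi'_{jk}|\le2r$ and $\kappa'\le8r^2$. Also $\|\cdot\|_P\le2\|\cdot\|_{P'}$. Apply \eqref{eq:approx} to $P'$, with $2M$ in place of $M$. It shows that $P'$ is within $Cr^2$ of an attainable normalized covariance. Choose $r=r(M)$ so small that \eqref{eq:approx} applies and $Cr^2\le r/2$. Lemma~\ref{lem:corr} completes the proof, with $c(M)=r^2$.
\end{proof}

\subsection{Proof of the Rounding Lemma}

\begin{proof}
Start at $x=p$, and call a coordinate alive while it lies in $(0,1)$. A phase begins by choosing an alive coordinate $l$, and lasts while $l$ is alive. Let $\mathcal W$ be the span of the alive vectors at the start of the phase. At step $t$, let $\mathcal V_t$ be the span of the alive vectors other than $b_l$, and let $\Pi_t$ project onto $\mathcal W\ominus\mathcal V_t$.

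Choose $u$, supported on the alive coordinates, with $u_l=1$ and $\sum_ku_kb_k=\Pi_tb_l$. Move to one of the two endpoints $x+\delta_tu$ of the segment that this line cuts from the cube, with $\delta_t$ of conditional mean zero. Each step fixes at least one coordinate, so the walk ends at some $z\in\{0,1\}^n$ with mean $p$.

For any $f$, the squared increment of $f^\top\sum_kx_kb_k$ is at most $\delta_t^2\|\Pi_tf\|^2$. The numbers $\|\Pi_tf\|^2$ are predictable and increase within a phase. Since $x_l$ is a martingale in $[0,1]$, the conditional mean of $\sum_{s\ge t}\delta_s^2$ over the rest of the phase is at most $1/4$. Summation by parts bounds the variance from the phase by $\frac14\E\|\Pi_{\rm last}f\|^2$. The space $\mathcal W$ of the next phase lies in $\mathcal V_{\rm last}$. Thus the last projections of different phases are mutually orthogonal, and the total variance is at most $\|f\|^2/4$.
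\end{proof}

\subsection{Proof of the Reservoir Lemma}

\begin{proof}
We hold back a small fraction $r\le1/16$ of each mean as a continuous reservoir. The reservoir absorbs fluctuations in the range of $\Pi$ and is rounded at the end. Constants $C$ depend only on $M$ and $\sigma$, while $C_r$ may also depend on $r$. The symbol $o(1)$ refers to $\varepsilon\to0$ with $r$ fixed, uniformly in all other quantities.

Let $V=P^{-1/2}\Pi D^{-1/2}$. Its columns satisfy $\|v_j\|^2\le4\rho$. Since $|T|\succeq I/2$ on the range of $\Pi$, we have $\|\Pi\hat e_j\|\le2\sqrt\varepsilon$. For $t\in[0,1]$ put
\[
K_t=T\Pi^\perp(I+tT\Pi^\perp)^{-1},\qquad B_t=I+(1-t)K_t .
\]
Then $K_t=T+TE_tT$ for a matrix with $\|E_t\|\le C$. Hence
\begin{equation}\label{eq:K}
\|K_t\|\le C,\qquad \|K_t\hat e_j\|\le C\sqrt\varepsilon,\qquad |\hat e_j^\top K_t\hat e_k|\le C\varepsilon,\qquad \int_0^1B_t^2\,dt=I+T\Pi^\perp,
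\end{equation}
where the last identity is checked on eigenvalues.

\emph{Step 1: The process.}
Each coordinate $j$ carries a count $N_j$, a level $W_j$ and a reservoir level $R_j$, starting from $0$, $1-r$ and $1$. We also write $W,R$ for the corresponding diagonal matrices, and we define
\[
S=DR/r,\qquad G=(I+VSV^\top)^{-1},\qquad \gamma_j=v_j^\top Gv_j\le4 .
\]
We shall use repeatedly that
\begin{equation}\label{eq:G}
V^\top GV\preceq S^{-1},\qquad GVSV^\top G\preceq G\preceq I .
\end{equation}
Since $VDV^\top=P^{-1}\Pi$, initially $\gamma_j\le r\|\Pi\hat e_j\|^2\le\varepsilon$.

Coordinate $j$ is \emph{active} up to the first time $t_j$ at which $|W_j-1|\ge1/2$, $R_j\le1/2$ or $\gamma_j\ge\sqrt\varepsilon$. Let $J$ be the predictable diagonal matrix of activity indicators. Give $N_z$ the intensity $\lambda_z=J_z\mu_zW_z$, write $\tilde N_z$ for the compensated process, and put
\[
a_z=D^{1/2}JB_t\hat e_z,\qquad u_z(j)=-r^{-2}v_j^\top GVa_z .
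\]
The levels evolve by
\[
dW_j=J_j\sum_z\hat e_j^\top K_t\hat e_z\,d\tilde N_z,\qquad dR_j=R_j\sum_zu_z(j)\,d\tilde N_z .
\]
For active $z$, \eqref{eq:K}, \eqref{eq:G} and $JD\preceq2rS$ give
\begin{equation}\label{eq:jump}
\|G^{1/2}Va_z\|\le\gamma_z^{1/2}+\|S^{-1/2}(a_z-e_z)\|\le C\varepsilon^{1/4}.
\end{equation}
So $|u_z(j)|=o(1)$. For small $\varepsilon$ the process is well defined on $[0,1]$, with $R_j>0$ and $1/4\le W_j\le2$.

Let $m_j=\{1-\min(t,t_j)\}\mu_jW_j$ and $X=N+m+rR\mu$. Then $X_0=\mu$, and
\[
d(N+m)=\sum_za_z\,d\tilde N_z,\qquad dX=\sum_zb_z\,d\tilde N_z,\qquad b_z=a_z-SV^\top GVa_z .
\]
In particular $Vb_z=GVa_z$. The covariance rate of $N+m$ is
\[
\Lambda=\sum_z\lambda_za_za_z^\top=D^{1/2}JB_t(JW)B_tJD^{1/2}\preceq CJD\preceq CrS .
\]
By \eqref{eq:G},
\begin{equation}\label{eq:rate}
GV\Lambda V^\top G\preceq CrG,\qquad \sum_z\lambda_zu_z(j)^2\le C_r\gamma_j\le 4C_r .
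\end{equation}

\emph{Step 2: Deactivation is rare.}
A jump multiplies $S$ by $I+U$, where $U=\diag(u_z)$. If $G'$ is the new value of $G$, then
\[
G'-G=-GVSUV^\top G+GVSU(V^\top G'V)USV^\top G .
\]
The first term is cancelled by the compensator. The second is at most $2GVSU^2V^\top G$, by \eqref{eq:G} at the new state. By \eqref{eq:rate} and \eqref{eq:G}, the drift of $G$ is therefore at most $C_rG$. So $e^{-C_rt}\gamma_j$ is a supermartingale. This gives $\E\gamma_j\le C_r\varepsilon$ and $\Pr(\sup_t\gamma_j\ge\sqrt\varepsilon)=o(1)$.

Gronwall's inequality and \eqref{eq:rate} give $\E R_j^4+\E R_j^{-2}\le C_r$. By the martingale isometry and the Cauchy--Schwarz inequality,
\[
\E(R_j-1)^2\le C_r\int_0^1\E(R_j^2\gamma_j)\,dt=o(1),\qquad \E\frac{(R_j-1)^2}{R_j}=o(1).
\]
Also $\Var W_j\le C\varepsilon$. Doob's inequality now shows that $\Pr(t_j\le1)=o(1)$ for each $j$.

\emph{Step 3: The covariance of $X$.}
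Outside integrals, processes are evaluated at time one. By \eqref{eq:rate},
\begin{equation}\label{eq:VX}
\Cov(VX)\preceq CrI .
\end{equation}
Let $\|x\|=1$ and $f=D^{-1/2}x$. We have $\Var\{f^\top(N+m)\}=\E\int\|(JW)^{1/2}B_tJx\|^2dt$. By Step~2, replacing both $J$ and $JW$ by $I$ changes the square root of this expression by at most $Cr+o(1)$.

By \eqref{eq:rate} and \eqref{eq:G}, the reservoir satisfies
\[
\Var(rf^\top R\mu)\le Cr\,\E\int\|G^{1/2}VSf\|^2dt\le Cr\,\E\int f^\top Sf\,dt=C .
\]
Thus $\Var(f^\top X)\le C$. If $\Pi x=0$, then $VDf=0$, so $Sf$ may be replaced by $D(R-I)f/r$ in the first integral. The bound becomes $C\sum_jx_j^2\int\E\{(R_j-1)^2/R_j\}dt=o(1)$. With \eqref{eq:K}, this gives
\begin{equation}\label{eq:bulk}
\big|\Var(f^\top X)^{1/2}-(x^\top Px)^{1/2}\big|\le Cr+o(1)\qquad\text{if }\Pi x=0,\ \|x\|=1.
\end{equation}

Next write $X_j-\mu_j=\tilde N_j+\mu_j\xi_j$, where $\xi_j=\int(1-t)\,dW_j+r(R_j-1)$. The martingale $\xi_j$ has variance $o(1)$, and its jumps are at most $o(1)(1+R_j)$. For any $f$,
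\begin{equation}\label{eq:palm}
\Cov(f^\top X,X_j)=\E\int\lambda_jf^\top b_j\,dt+\mu_j\Cov(f^\top X,\xi_j).
\end{equation}
If $\|D^{1/2}f\|=1$ and $j$ is active, then \eqref{eq:K}--\eqref{eq:jump} give $|f^\top(b_j-e_j)|\le C\sqrt\varepsilon+C\varepsilon^{1/4}(f^\top Sf)^{1/2}$. Put $T_X=D^{-1/2}\{\Cov(X)-\diag(\E N)\}D^{-1/2}$. We obtain
\begin{equation}\label{eq:TX}
\|T_X\hat e_j\|=o(1),\qquad \|\Cov(VX,X_j)\|=\mu_j\,o(1),\qquad \hat e_j^\top T_X\hat e_k=o(1).
\end{equation}
The first bound follows from \eqref{eq:palm} and the estimate just made. The second follows from \eqref{eq:palm}, \eqref{eq:jump} and \eqref{eq:VX}. For the third, the entry equals $\Cov(\tilde N_j,\xi_k)/\mu_j+\Cov(\tilde N_k,\xi_j)/\mu_k+\Cov(\xi_j,\xi_k)$, and each term is $o(1)$.

\emph{Step 4: Rounding what is left.}
Let $F=X-N=m+rR\mu>0$, and write $F$ also for its diagonal matrix. Since $m_j=0$ unless $t_j<1$, Step~2 gives $\E F_j^2\le4r^2\mu_j^2$ for small $\varepsilon$. Put $q=r^{1/2}$ and $\theta=r^{1/4}$, and assume that $4q\le c(1)$.

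Given the process, draw a count vector $Z$ with mean $F/q$ and covariance $q^{-1}(F^{-1}+V^\top V)^{-1}$. Its normalized covariance is $(I+\tilde Q)^{-1}$, where $\tilde Q=F^{1/2}V^\top VF^{1/2}$. Both $\tilde Q(I+\tilde Q)^{-1}$ and $\tilde Q^2(I+\tilde Q)^{-1}$ lie between $0$ and $\tilde Q$. So the quantities $|\Phi^Z_{jk}|$, $\kappa_j^Z$ and $\sum_k(\Phi^Z_{jk})^2F_k/q$ attached to this pair are at most $4q$, and Lemma~\ref{lem:release} supplies $Z$. Its law can be chosen measurably in $F$, because near an interior point of $\mathcal K$ one can mix finitely many fixed laws with continuous weights.

Regard $Z$ as a list of points, with point $l$ located at coordinate $j(l)$. Apply Lemma~\ref{lem:gs} with $p_l=q$ to the vectors
\[
\Big(\sqrt\theta\,e_l,\ \sqrt{(1-\theta)/(4\rho)}\;v_{j(l)}\Big).
\]
Let $Y'_j$ count the points at $j$ with $z_l=1$. Then
\begin{equation}\label{eq:round}
\Cov(z\mid Z)\preceq\frac{I}{4\theta},\qquad \Cov(VY'\mid Z)\preceq\frac{\rho}{1-\theta}I .
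\end{equation}
Set $Y=N+Y'$. Given the process, $Y$ has mean $X$. Hence $\E Y=\mu$ and $\Cov(Y)=\Cov(X)+\Xi$, where
\[
\Xi=q\,\E(F^{-1}+V^\top V)^{-1}+\E\Cov(Y'\mid Z).
\]
We have $\E Z_j\le2\sqrt r\,\mu_j$, $\|\Cov(VY',Y_j'\mid Z)\|\le Z_j$, and $V(F^{-1}+V^\top V)^{-1}e_j=F_j(I+VFV^\top)^{-1}v_j$. With \eqref{eq:round}, these give
\begin{equation}\label{eq:Xi}
\Xi\preceq Cr^{1/4}D,\qquad V\Xi V^\top\preceq(\rho+Cr^{1/4})I,\qquad \|V\Xi e_j\|\le C\sqrt r\,\mu_j .
\end{equation}

Further, $\Xi-\E F=\E(F\Phi^ZF)+\E O$, where $O_{jk}$ sums $\Cov(z_l,z_{l'}\mid Z)$ over ordered pairs of distinct points at $j$ and $k$. The expected number of such pairs is $\E\{(1+\Phi^Z_{jk})F_jF_k\}/q^2\le8r\mu_j\mu_k$. If $\|D^{1/2}f\|=1$, then \eqref{eq:round} and the Cauchy--Schwarz inequality give
\[
\E|(Of)_j|\le\frac1{4\theta}\,\E\sum_{l:\,j(l)=j}\Big(\sum_{l'\ne l}f_{j(l')}^2\Big)^{1/2}\le\frac{(\E Z_j)^{1/2}(8r\mu_j)^{1/2}}{4\theta}\le C\sqrt r\,\mu_j .
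\]
Also $\E|(F\Phi^ZFf)_j|\le\E\{F_j(f^\top Ff)^{1/2}\}\le Cr\mu_j$. Thus $T_\Xi=D^{-1/2}(\Xi-\E F)D^{-1/2}$ satisfies
\begin{equation}\label{eq:TXi}
|\hat e_j^\top T_\Xi\hat e_k|\le Cr,\qquad \|T_\Xi\hat e_j\|\le C\sqrt r .
\end{equation}

\emph{Step 5: Conclusion.}
Let $P_0$ be the normalized covariance of $Y$. Let $\zeta$ denote quantities that can be made arbitrarily small by choosing first $r$ and then $\varepsilon$.

Take $x$ with $x^\top Px=1$, and put $f=D^{-1/2}x$. For every $y$ we have $(D^{-1/2}\Pi x)^\top y=(P^{1/2}\Pi x)^\top Vy$. Moreover $\|\Pi^\perp x\|\le\sigma^{-1/2}$. Splitting $x$ into these two parts and using \eqref{eq:VX}, \eqref{eq:bulk} and \eqref{eq:Xi}, we get
\[
|\Var(f^\top X)-x^\top P\Pi^\perp x|\le\zeta,\qquad 0\le f^\top\Xi f\le\rho\,x^\top P\Pi x+\zeta .
\]
This is \eqref{eq:resa}.

Since $\E N+\E F=\mu$, we have $P_0-I=T_X+T_\Xi$. So \eqref{eq:TX} and \eqref{eq:TXi} give the first bound in \eqref{eq:resb}. For the second,
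\begin{align*}
\|P^{-1/2}\Pi^\perp(P_0-P)\hat e_j\|&\le\sigma^{-1/2}\{\|(P_0-I)\hat e_j\|+\sqrt\varepsilon\}\le\zeta,\\
\|P^{-1/2}\Pi(P_0-P)\hat e_j\|&\le\|\Cov(VY,Y_j)\|/\mu_j+\|\Pi\hat e_j\|\le\zeta,
\end{align*}
by \eqref{eq:TX}, \eqref{eq:Xi} and \eqref{eq:TXi}.
\end{proof}

\subsection{Proof of the Precision Threshold Theorem}

\begin{proof}
Take $\varepsilon\le\eta/4$. By \eqref{eq:kappa}, $\kappa_j\le4-3\eta/4$. Put $\rho=1-\eta/8$, and choose $s\in(0,1-\rho]$ with $8s/(1-\rho)\le c(2M)/4$. Then choose $\sigma\in(0,s]$ so small that $(4-3\eta/4)/(1-\sigma)^2\le4\rho$. On the range of $\Pi$ we have $|T|\succeq(1-\sigma)I$, so
\[
\|P^{-1/2}\Pi\hat e_j\|^2\le\kappa_j/(1-\sigma)^2\le4\rho .
\]
Let $\tau\le s/2$. For small $\varepsilon$, Lemma~\ref{lem:res} provides $P_0$. Define $P_1$ by $P=(1-s)P_0+sP_1$. From \eqref{eq:resa},
\[
\tfrac12P\preceq\tfrac12\Big(P\Pi^\perp+\frac{1-\rho}{s}P\Pi\Big)\preceq P_1\preceq P\Pi^\perp+\frac{P\Pi}{s}+\tfrac12P\preceq2MI .
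\]
Moreover, $P_1-I=T+(1-s)(P-P_0)/s$. By \eqref{eq:resb},
\[
|\hat e_j^\top(P_1-I)\hat e_k|\le\frac{\varepsilon+\tau}{s},\qquad
\|P_1^{-1/2}(P_1-I)\hat e_j\|\le\Big(\frac{2\varepsilon}{\sigma}+\frac{8s}{1-\rho}\Big)^{1/2}+\frac{\sqrt2\,\tau}{s}.
\]
Choose $\tau$ and then $\varepsilon$ so small that the first bound and the square of the second are at most $c(2M)$. All choices depend only on $M$ and $\eta$.

Lemma~\ref{lem:release} now gives a law with full support, mean $\mu$ and normalized covariance $P_1$. Mix it, with weight $s$, with the law that attains $P_0$. The mixture has mean $\mu$, covariance $\Sigma$ and full support. Lemma~\ref{lem:corr}(b) completes the proof.
\end{proof}

\subsection{Proof of the Sharpness Proposition}

\begin{proof}
Choose any $\mu\in(0,\infty)^d$ whose total $m$ lies in $\N+1/2$ and exceeds $1/\varepsilon$. Let every entry of $\Phi$ equal $\phi=-4/(1+4m)$. Then $\Sigma^{-1}=D^{-1}+4\,\mathbf 1\mathbf 1^\top$, so $\Sigma\preceq D$ and every excess precision is $4$. Both $|\phi|$ and $\phi^2m$ are at most $1/m<\varepsilon$.

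The prescribed variance of $\sum_jY_j$ is $m/(1+4m)<1/4$. But an integer always differs from $m$ by at least $1/2$, so no count law has these moments.
\end{proof}

\end{document}
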